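# Order-Optimal Coefficient Updates for Stagewise Weak Pursuits

Claude

*Autonomous unpublished manuscript*

***Abstract*— Stagewise weak selection picks every atom whose correlation with the residual is at least α times the largest one. It is normally paired with an orthogonal projection, or with a cheap approximation to one. This paper asks whether the projection is the right update to aim for, and shows that in the worst case it is not. For signals $x=\Phi y$ and arbitrary dictionaries of unit norm atoms, its worst case error after $n$ iterations has order $\|y\|_1n^{-1/2}$, with an asymptotic constant that we find exactly. For every fixed $\alpha<1$, applying the same selection rule to a weighted average of earlier residuals gives order $\|y\|_1n^{-3/2}$. We determine the best worst case error over all updates, for all $n$ and $\alpha$, up to absolute constants. Given a bound on the norm of the dictionary, a second update achieves order $n^{-1}$ without any projection.**

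***Index Terms*— Sparse Approximation, Stagewise Weak Selection, Orthogonal Matching Pursuit, Gradient Pursuit, Convergence Rates.**

## I. Introduction

Many signals are well described by a few columns, or atoms, of a dictionary $\Phi\in\mathbb R^{M\times N}$. Greedy algorithms look for these atoms by alternating two steps. They select atoms that correlate strongly with a residual, and they update the coefficients of the atoms selected so far.

Orthogonal Matching Pursuit (OMP) [2] selects one atom per iteration and updates by orthogonal projection. Each iteration searches the whole dictionary, so several methods select many atoms at once [3], [4]. The stagewise weak rule of Blumensath and Davies [1] takes all atoms within a factor $\alpha$ of the largest correlation. Combined with the projection, it gives Stagewise Weak OMP (SWOMP). Combined with one conjugate gradient step, which approximates the projection, it gives Stagewise Weak Conjugate Gradient Pursuit (SWCGP).

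Both algorithms treat the projection as the ideal update. However, the update also decides which residual the selection rule sees next. We therefore ask: *if the stagewise weak rule is left unchanged, which update needs the fewest iterations?* There is a good reason to keep the rule. The usual condition under which it selects no wrong atoms does not depend on the update, whereas lowering $\alpha$ makes that condition stricter.

For $x=\Phi y$ and a general dictionary, the error of OMP after $n$ iterations is at most $\|y\|_1n^{-1/2}$ [5], [6]. Weak selection of a single atom gives $\|y\|_1(1+\alpha^2n)^{-1/2}$ [7]. Better bounds are known for incoherent dictionaries when several atoms are taken at once [8], and for dictionaries whose convex hull has small metric entropy [9]. For stagewise weak algorithms under a restricted isometry assumption, [10] gives a contraction factor of the form $1-c/K$ for $K$-sparse signals, and at most $K$ iterations for SWOMP. We know of no earlier work that optimises the update for this rule.

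We show that the projection turns the additional atoms into only a constant factor saving in the worst case. For fixed $\alpha<1$, a different update reduces the number of iterations needed for accuracy $\varepsilon\|y\|_1$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-2/3}$. No update improves on this order.

The exponent $2/3$ has a close precedent. Carmon et al. [11] obtain it, up to logarithmic factors, for convex minimisation with an oracle that optimises over a small ball. If $\|\Phi^Tv\|_\infty=1$, the atoms selected at $v$ determine the function $\|\Phi^T\cdot\|_\infty$ within distance $(1-\alpha)/2$ of $v$, so the stagewise weak rule supplies such an oracle. Our update needs neither their constrained subproblems nor their bisection, and our bounds have no logarithmic factors. The exponent also occurs for matrix games [12], where the bounds contain logarithms of the dimension and the iterates need not obey a selection rule.

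### A. Paper Overview

Section II defines the class of algorithms and states the main result. Section III analyses the two updates of [1]. Section IV introduces the averaged projection update, and Section V a version without projections. Section VI treats exact recovery. The proofs are in the appendices.

### B. Notation

The atoms $\phi_i$ have unit length, and $M$ and $N$ are arbitrary. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The signal is $x=\Phi y+e$, and upper bounds hold for every such decomposition. A set used as a subscript restricts a matrix to those columns, or a vector to those entries.

The set of indices selected in the first $n$ iterations is $\Gamma^{[n]}$. The component of $x$ orthogonal to the corresponding atoms is $p^{[n]}$. We put
$$\rho_n=\|p^{[n]}\|,\qquad a_n=p^{[n]}/\rho_n^2\quad(\rho_n>0).$$
Thus $\rho_n$ is the error of a least squares fit on the selected atoms.

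## II. Stagewise Weak Pursuits

Fix $\alpha\in(0,1]$. A *stagewise weak pursuit* starts from $\Gamma^{[0]}=\emptyset$ and $r^{[0]}=x$. Iteration $n$ has two steps.

1) *Selection:* calculate $g=\Phi^Tr^{[n-1]}$ and set
$$\Gamma^{[n]}=\Gamma^{[n-1]}\cup\{i:|g_i|\ge\alpha\|g\|_\infty\}.\tag{1}$$
2) *Update:* choose $\hat y^{[n]}$ supported on $\Gamma^{[n]}$ and set $r^{[n]}=x-\Phi\hat y^{[n]}$.

Rescaling $r^{[n-1]}$ does not change (1). Every update has $\|r^{[n]}\|\ge\rho_n$, and equality can always be arranged in the last iteration. We therefore study
$$\mathcal E(n,\alpha)=\inf_{\text{updates}}\ \sup_{\Phi,\ y\ne0,\ x=\Phi y}\ \frac{\rho_n}{\|y\|_1}.$$
An update may use unlimited computation and may know all of $\Phi$ and $y$. Those used for our upper bound need only $x$ and the selected atoms.

*Theorem 1: (The best update)* For all $n\ge1$ and $\alpha\in(0,1]$,
$$\frac{1}{12}\ \le\ \sqrt n\,\bigl(1+(1-\alpha)n\bigr)\,\mathcal E(n,\alpha)\ \le\ 20 .$$

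The best order is therefore $n^{-1/2}$ at $\alpha=1$ and $n^{-3/2}$ at every fixed $\alpha<1$. The change of regime occurs after about $1/(1-\alpha)$ iterations. The upper bound combines Theorems 2 and 4 below, and the lower bound is proved in Appendix III.

## III. The Projection and Conjugate Gradient Updates

### A. The Worst Case of SWOMP

SWOMP uses $r^{[n]}=p^{[n]}$. Write $C_\alpha=1+(1-\alpha)^2$.

*Theorem 2:* For $\alpha\in(0,1]$ and $n\ge1$, SWOMP satisfies
$$\rho_n\le\|e\|+\frac{\alpha+(1-\alpha)/n}{\sqrt{C_\alpha n}}\,\|y\|_1 .\tag{2}$$
For $e=0$ and fixed $\alpha$, the supremum of $\sqrt n\,\rho_n/\|y\|_1$ over $\Phi$ and $y$ tends to $\alpha/\sqrt{C_\alpha}$ as $n\to\infty$.

Relative to $\alpha=1$, the asymptotic worst case saving in iterations is thus the factor $C_\alpha/\alpha^2$. For $\alpha=0.7$, a value used in [1], this is about $2.2$.

### B. A Common Obstruction

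The slow rate does not require a dictionary of large norm, and it also affects the conjugate gradient update.

*Theorem 3:* For each $n\ge1$ and $\alpha\in(0,1]$, there are a dictionary with $\|\Phi\|^2\le3$ and a 2-sparse $y$ such that, on $x=\Phi y$, both SWOMP and SWCGP give
$$\|r^{[n]}\|=\rho_n=\frac{\alpha\|y\|_1}{2\sqrt{n+1}} .$$

Both theorems are proved in Appendix I. In the example for Theorem 3, the two atoms that make up $x$ have the same moderate correlation with every $a_k$. Each selected atom has a large correlation with just one $a_k$, which keeps the threshold too high in that iteration. Averaging several $a_k$ reduces these peaks and leaves the persistent correlations unchanged.

## IV. The Averaged Projection Update

We apply the selection rule to a weighted sum of the vectors $a_k$. The newest one receives a trial weight. If the next projection changes little, its residual enters the sum with that weight and the weight is doubled. Otherwise the sum is kept and the weight is halved. Selected atoms are retained in both cases.

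Using the newest vector to predict the next is the idea of optimistic gradient methods [13], [14]. Adjusting a step multiplicatively and balancing increases against decreases is close to the approach of [15].

### A. Implementation

Let $\alpha<1$ and $\chi=(1-\alpha)/(1+\alpha)$.

- Input: $x\neq0$, $\Phi$, $\alpha$
- Initialise: $\Gamma^{[0]}=\emptyset$, $a_0=x/\|x\|^2$, $u_0=0$, $\eta_1=\|x\|$
- For $k=1,2,\dots$
  1) $v_k=u_{k-1}+\eta_ka_{k-1}$
  2) Form $\Gamma^{[k]}$ by (1), with $g=\Phi^Tv_k$.
  3) Calculate $p^{[k]}$. Stop if it is zero, and otherwise calculate $a_k$.
  4) If $\eta_k\|a_k-a_{k-1}\|\le\chi$, *accept*: $u_k=u_{k-1}+\eta_ka_k$ and $\eta_{k+1}=2\eta_k$.
  5) Otherwise *reject*: $u_k=u_{k-1}$ and $\eta_{k+1}=\eta_k/2$.
- Output: the least squares fit on the selected atoms

The vector $v_k$ is a positive multiple of a convex combination of $p^{[0]},\dots,p^{[k-1]}$. That combination is the residual of an average of earlier least squares estimates. The algorithm is therefore a stagewise weak pursuit in the sense of Section II.

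### B. Computation Cost per Iteration

As in SWOMP, each iteration applies $\Phi^T$ once and updates one projection. The additional cost is $O(M)$ in both arithmetic and storage. The only parameter is $\alpha$.

### C. Convergence

*Theorem 4:* For $\alpha\in(0,1)$, every dictionary and every $n\ge1$, the averaged projection update satisfies
$$\rho_n\le\|e\|+\frac{19\,\|y\|_1}{(1-\alpha)\,n^{3/2}} .\tag{3}$$

This bound counts iterations, so the number of selected atoms needs separate control.

*Theorem 5:* Under the same assumptions,
$$\rho_n\le\|e\|+\frac{\sqrt2\,\|\Phi_{\Gamma^{[n]}}\|\,\|y\|_1}{\alpha\sqrt{|\Gamma^{[n]}|}} .$$

When the selected submatrix has bounded norm, the error per atom thus has the same order as the classical guarantee for single atom selection [7]. Both theorems are proved in Appendix II.

## V. Averaging Without Projections

Projections can be too costly for large problems. We now give an update that applies $\Phi$ and $\Phi^T$ once each per iteration and stores a fixed number of vectors.

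Let $\alpha<1$ and $\nu=(1-\alpha)/\alpha$. For $g\in\mathbb R^N$, define $t\ge0$ and $S(g)$ by
$$\sum_i(|g_i|-t)_+=\nu t,\qquad S(g)_i=\operatorname{sign}(g_i)\,(|g_i|-t)_+ .\tag{4}$$
The first equation has a unique solution. It gives $\|g\|_\infty-t\le\nu t$, that is, $t\ge\alpha\|g\|_\infty$. Hence $S(g)$ is supported on atoms selected by (1), and $t$ can be found by sorting their correlations.

Given $L\ge\|\Phi\|^2$, put $\tau_k=2/(k+2)$ and $A_k=(k+1)(k+2)/(4L)$.

- Initialise: $\bar y_0=0$, $u_0=z_0=x/(2L)$
- For $k=1,\dots,n$
  1) $v_k=(1-\tau_k)u_{k-1}+\tau_kz_{k-1}$
  2) Form $\Gamma^{[k]}$ by (1), with $g=\Phi^Tv_k$.
  3) $\bar y_k=(1-\tau_k)\bar y_{k-1}+\tau_kS(g)$
  4) $z_k=A_k(x-\Phi\bar y_k)$
  5) $u_k=(1-\tau_k)u_{k-1}+\tau_kz_k$
- Output: $\bar y_n$

Again $v_k$ is a positive multiple of an average of earlier residuals, and $\bar y_k$ is supported on $\Gamma^{[k]}$.

The recursion is Nesterov's method applied to a smoothed dual problem [16], as in accelerated linearised Bregman iteration [17]. The map (4) is the known proximity operator of a squared $\ell_1$ norm [18]. Our observation is that this smoothing turns the method into a stagewise weak pursuit.

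*Theorem 6:* For $\alpha\in(0,1)$ and $L\ge\|\Phi\|^2$,
$$\|x-\Phi\bar y_n\|\le2\|e\|+\frac{2\sqrt L\,\|y\|_1}{\sqrt{1-\alpha}\,(n+1)} .$$

The proof is in Appendix IV. By Theorem 3, on dictionaries with $\|\Phi\|^2\le3$ this update has a better worst case order than the exact projection.

## VI. Recovery Analysis

Let $x=\Phi y$, where $y$ has support $G$ of size $K\ge1$. Let $y_{\min}$ be its smallest non-zero magnitude. Assume that $\Phi_G^T\Phi_G$ has smallest eigenvalue $\mu>0$, and that the weak exact recovery condition of [19], [20] holds:
$$\max_{i\notin G}\|\Phi_G^\dagger\phi_i\|_1<\alpha .\tag{5}$$
The restricted isometry results of [1] also rest on this condition.

We *restart* the algorithm of Section IV whenever $\rho_k$ has fallen to at most half its value at the previous start. A restart sets $u_k=0$ and $\eta_{k+1}=\rho_k$, and keeps $\Gamma^{[k]}$.

*Theorem 7: (Exact recovery)* Under these assumptions, with $\alpha\in(0,1)$, the restarted algorithm selects only indices in $G$ and recovers $y$ within
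$$13\left(\frac{K}{\mu(1-\alpha)^2}\right)^{1/3}\left(1+\log_2\frac{\|x\|}{\sqrt\mu\,y_{\min}}\right)$$
iterations. For each $K$ and $\alpha$ there is such a problem, with $\mu\ge\alpha^2/8$, $y_{\min}\ge1$ and $\|x\|=\sqrt K$, on which SWOMP needs $K$ iterations.

For fixed $\alpha$, the restarted algorithm solves these problems in $O(K^{1/3}\log K)$ iterations. The proof is in Appendix V.

## VII. Discussion and Conclusion

The projection gives the best fit on the atoms already selected, but it can be a poor guide to the next selection. With $\alpha=1$, no other update improves the worst case order. With fixed $\alpha<1$, averaging reduces the order of the iteration count to its cube root. Table I summarises the results.

*Table I: Worst case error divided by $\|y\|_1$, for $e=0$ and fixed $\alpha<1$.*

| Update | Error after $n$ iterations | Projection needed |
|---|---|---|
| SWOMP | $\sim\alpha/\sqrt{C_\alpha n}$ | yes |
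| SWCGP | $\ge\alpha/(2\sqrt{n+1})$, even if $\Vert\Phi\Vert^2\le3$ | no |
| Section IV | $O(n^{-3/2})$ | yes |
| Section V | $O(\sqrt L/n)$, given $L\ge\Vert\Phi\Vert^2$ | no |
| Any update | $\Omega(n^{-3/2})$ | – |

These are worst case results in exact arithmetic, and the dictionaries in the lower bounds depend on $n$. We have not compared the methods on typical data. We also do not know whether the exponent $1/3$ in Theorem 7 is optimal when $\mu$ stays bounded away from zero.

## Appendix I: Proof of Theorems 2 and 3

The bounds in Theorems 2, 4 and 5 are trivial if $\rho_n\le\|e\|$. In their proofs we assume $\rho_n>\|e\|$ and put
$$\theta=1-\|e\|/\rho_n,\qquad B=\|y\|_1/\theta .$$
An inequality $\rho_n\le cB$ is then equivalent to $\rho_n\le\|e\|+c\|y\|_1$. Put $a_{-1}=0$ and $\sigma_k=\|a_k-a_{k-1}\|$.

*Lemma 1:* The following hold for any stagewise weak pursuit and $0\le k\le n$.

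(a) The vectors $a_k-a_{k-1}$ are mutually orthogonal, and $\sum_{k=0}^n\sigma_k^2=\rho_n^{-2}$.

(b) $\langle\phi_i,a_k\rangle=0$ for $i\in\Gamma^{[k]}$.

(c) $\langle\Phi y,a_k\rangle\ge\theta$. Hence, for any $c_k\ge0$,
$$\sum_kc_k\le B\,\Bigl\|\Phi^T\sum_kc_ka_k\Bigr\|_\infty .\tag{6}$$
In particular, $\rho_0\le B$.

*Proof:* For $j\le k$, the vector $p^{[j]}-p^{[k]}$ lies in the range of $\Phi_{\Gamma^{[k]}}$. Thus $\langle p^{[j]},p^{[k]}\rangle=\rho_k^2$ and $\langle a_j,a_k\rangle=\rho_j^{-2}$. It follows that $a_k-a_{k-1}$ is orthogonal to every $a_j$ with $j<k$, which gives (a). Part (b) holds by definition.

For (c), use $\langle x,a_k\rangle=1$ and $\|a_k\|\le1/\rho_n$. Hölder's inequality then gives (6). Applying (6) to $a_0$ gives $1\le B/\rho_0$. ∎

*Upper bound in Theorem 2.* Let $\ell_k=\|\Phi^Ta_{k-1}\|_\infty$. Then $\ell_0=0$, and $\ell_k>0$ for $1\le k\le n$ by (c). An atom $\phi$ attaining $\ell_k$ is selected in iteration $k$, and by (b) it was not selected earlier. Therefore
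$$\langle\phi,a_k\rangle=0,\qquad|\langle\phi,a_{k-1}\rangle|=\ell_k,\qquad|\langle\phi,a_{k-2}\rangle|\le\alpha\ell_{k-1}.$$
Let $s_k$ and $t_k$ be the magnitudes of its components along $a_k-a_{k-1}$ and $a_{k-1}-a_{k-2}$. These directions are orthogonal, so
$$s_k^2+t_k^2\le1,\qquad\ell_k=s_k\sigma_k,\qquad\ell_k-\alpha\ell_{k-1}\le t_k\sigma_{k-1}.$$
Put $\Lambda=\sum_{k=1}^n\ell_k$. Summing and using the Cauchy–Schwarz inequality gives
$$\Lambda^2\le\rho_n^{-2}\sum_k s_k^2,\qquad(1-\alpha)^2\Lambda^2\le\rho_n^{-2}\sum_k t_k^2 .$$
Hence $C_\alpha\Lambda^2\le n\rho_n^{-2}$.

On the other hand, (b), (c) and the selection rule give
$$\theta\le\langle y,\Phi^Ta_{k-1}\rangle\le\ell_k\bigl(\alpha\|y\|_1+(1-\alpha)\|y_{\Gamma^{[k]}\setminus\Gamma^{[k-1]}}\|_1\bigr).$$
So $\sum_k1/\ell_k\le B(\alpha n+1-\alpha)$. Since $\Lambda\sum_k1/\ell_k\ge n^2$, inequality (2) follows.

*Twins.* In all examples the vectors $b_k$ are orthonormal. The *twins* of a vector $\psi$ with $\|\psi\|\le1$ are the two unit atoms $\psi\pm\sqrt{1-\|\psi\|^2}\,f$. Here $f$ is a new coordinate direction used by no other atom. The average of the twins is $\psi$.

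*Sharpness in Theorem 2.* Put
$$m=1+\sqrt n,\qquad\tau=1-1/m,\qquad\ell=(C_\alpha+4/m)^{-1/2}.$$
Let $x=b_0/\sqrt m$ and $w_j=\sqrt m\,b_0+b_1+\dots+b_j$ for $0\le j\le n$. For $0\le k<n$, define $\psi_k$ in the span of $b_0,\dots,b_n$ by
$$\langle\psi_k,w_j\rangle=\begin{cases}\ell\alpha\tau^{k-j},&j<k,\\ \ell,&j=k,\\0,&j>k.\end{cases}$$
Explicitly, $\psi_0/\ell=b_0/\sqrt m-b_1$, and for $k\ge1$,
$$\frac{\psi_k}{\ell}=\frac{\alpha\tau^k}{\sqrt m}b_0+\frac\alpha m\sum_{j=1}^{k-1}\tau^{k-j}b_j+(1-\alpha\tau)b_k-b_{k+1}.$$
The first two terms each have squared norm at most $1/m$, and $(1-\alpha\tau)^2\le(1-\alpha)^2+2/m$. Hence $\|\psi_k\|\le1$. The dictionary consists of the twins of all $\psi_k$ and of $\psi_*=\ell\alpha\tau x$. Using the last pair, $x=\Phi y$ with $\|y\|_1=1/(\ell\alpha\tau)$.

Suppose that exactly the twins of $\psi_0,\dots,\psi_{k-1}$ have been selected. These $k$ vectors are independent, lie in the span of $b_0,\dots,b_k$, and are orthogonal to $w_k$. As $\langle x,w_k\rangle=1$, we get $p^{[k]}=w_k/\|w_k\|^2$.

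For $k<n$, the twins of $\psi_k$ have correlation $\ell$ with $w_k$. All other correlations are at most $\ell\alpha\tau<\alpha\ell$, so only that pair is added. By induction $\rho_n=(m+n)^{-1/2}$, and
$$\frac{\sqrt n\,\rho_n}{\|y\|_1}=\ell\alpha\tau\sqrt{\frac n{m+n}}\longrightarrow\frac\alpha{\sqrt{C_\alpha}} .\qquad∎$$

*Proof of Theorem 3.* Take $x=b_0$, the atoms $\phi_k=(b_k-b_{k+1})/\sqrt2$ for $0\le k<n$, and the twins of $\alpha b_0/2$. The twins represent $x$ with $\|y\|_1=2/\alpha$. The matrix $\Phi\Phi^T$ is block diagonal, with norm at most $2+\alpha^2/2$ on the span of the $b_k$ and at most $2$ along $f$. Thus $\|\Phi\|^2\le3$.

Let $w_k=b_0+\dots+b_k$, $h_0=0$ and $h_k=w_{k-1}-kb_k$ for $k\ge1$. We claim that SWCGP has $r^{[k]}=w_k/(k+1)$, so that its $k$th step $r^{[k-1]}-r^{[k]}$ is a non-zero multiple of $h_k$.

Assume this up to some $k<n$. The correlations with $w_k$ are $1/\sqrt2$ for $\phi_k$, zero for the other $\phi_j$, and $\alpha/2$ for the twins. Only $\phi_k$ is selected, and $\Phi_\Gamma g_\Gamma$ is a non-zero multiple of it.

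SWCGP orthogonalises $\Phi_\Gamma g_\Gamma$ against its previous step and then performs an exact line search. Since $r^{[k]}\perp h_k$, this removes from $r^{[k]}$ its projection onto the span of $\phi_k$ and $h_k$. Now $w_{k+1}$ is orthogonal to both vectors, and
$$\frac{w_k}{k+1}-\frac{w_{k+1}}{k+2}=\frac{h_{k+1}}{(k+1)(k+2)},\qquad h_{k+1}=h_k+\sqrt2\,(k+1)\phi_k .$$
This proves the claim. Each $r^{[k]}$ is orthogonal to all selected atoms, so SWOMP has the same residuals. Finally, $\|r^{[n]}\|=(n+1)^{-1/2}$. ∎

## Appendix II: Proof of Theorems 4 and 5

*Proof of Theorem 4.* We first show by induction that
$$\|\Phi^Tu_k\|_\infty\le1 .\tag{7}$$
Only accepted iterations need checking, so let $\eta_k\sigma_k\le\chi$. An atom $\phi$ attaining $\|\Phi^Tv_k\|_\infty$ has its index in $\Gamma^{[k]}$. By Lemma 1(b),
$$|\langle\phi,a_{k-1}\rangle|=|\langle\phi,a_{k-1}-a_k\rangle|\le\sigma_k,$$
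and so $\|\Phi^Tv_k\|_\infty\le1+\chi$.

If $i\in\Gamma^{[k]}$, then $\langle\phi_i,u_k\rangle=\langle\phi_i,u_{k-1}\rangle$. If $i\notin\Gamma^{[k]}$, the selection rule and $\|u_k-v_k\|=\eta_k\sigma_k$ give
$$|\langle\phi_i,u_k\rangle|\le\alpha(1+\chi)+\chi=1 .$$
This proves (7).

Apply (6) to $u_n$, and use Lemma 1(a) for the rejected iterations. We obtain
$$\sum_{\text{accepted}}\eta_k\le B,\qquad\sum_{\text{rejected}}\eta_k^{-2}\le(\chi\rho_n)^{-2}.\tag{8}$$
Put $R=B/(\chi\rho_n)$. Then $R\ge1$, because $\rho_n\le\rho_0\le B$.

The weights perform a nearest neighbour walk on $\{2^j\rho_0:j\in\mathbb Z\}$. On each edge $\{\eta,2\eta\}$, pair upward with downward crossings as far as possible. Each pair consists of an accepted iteration of weight $\eta$ and a rejected one of weight $2\eta$. If there are $P$ pairs, Hölder's inequality and (8) give
$$P\le\Bigl(\sum_{\text{pairs}}\eta\Bigr)^{2/3}\Bigl(\sum_{\text{pairs}}\eta^{-2}\Bigr)^{1/3}\le(2R)^{2/3}.$$

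The $D$ unpaired iterations cross each edge between $\eta_1=\rho_0$ and $\eta_{n+1}$ once, all in the same direction. If they are accepted, (8) gives $2^{D-1}\rho_0\le B$. If they are rejected, it gives $2^{1-D}\rho_0\ge\chi\rho_n$. In either case, and also when $D=0$, we have $2^D\le2R$.

With $\zeta=(2R)^{2/3}$, we conclude that
$$n=2P+D\le2\zeta+\tfrac32\log_2\zeta\le2.8\,\zeta .$$
Thus $\rho_n\le2(2.8)^{3/2}B/(\chi n^{3/2})$. Since $1/\chi\le2/(1-\alpha)$ and $4(2.8)^{3/2}<19$, this proves (3). ∎

*Proof of Theorem 5.* Write $Q=\|\Phi_{\Gamma^{[n]}}\|^2B^2/(\alpha\rho_n)^2$. It suffices to show that $|\Gamma^{[n]}|\le2Q$.

Let $W_k$ be the total weight accepted up to iteration $k$, with $W_{-1}=W_0=0$. If $\phi_i$ is first selected in iteration $k$, then (1) and (6) give
$$|\langle\phi_i,v_k\rangle|\ge\alpha(W_{k-1}+\eta_k)/B .$$
So at least one of the following holds:

(i) $|\langle\phi_i,a_{k-1}\rangle|\ge\alpha/B$;

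(ii) $W_{k-1}>0$ and $|\langle\phi_i,u_{k-1}\rangle|\ge\alpha W_{k-1}/B$.

An atom of type (i) contributes at least $\alpha^2/B^2$ to the left side of
$$\sum_{k=1}^n\|\Phi_{\Gamma^{[n]}}^T(a_k-a_{k-1})\|^2\le\|\Phi_{\Gamma^{[n]}}\|^2\rho_n^{-2}.$$
There are therefore at most $Q$ such atoms.

For type (ii), define for $t>0$
$$a(t)=\sum_{j=0}^n(a_j-a_{j-1})\mathbf 1_{\{t>W_{j-1}\}},$$
$$h(t)=a(t)-\frac1t\int_0^ta(s)\,ds=\sum_{j=0}^n(a_j-a_{j-1})\frac{W_{j-1}}t\mathbf 1_{\{t>W_{j-1}\}}.$$
By Lemma 1(a),
$$\int_0^\infty\|\Phi_{\Gamma^{[n]}}^Th(t)\|^2\,\frac{dt}t\le\tfrac12\|\Phi_{\Gamma^{[n]}}\|^2\rho_n^{-2}.\tag{9}$$
We have $a(t)=a_j$ on $(W_{j-1},W_j]$, so $\int_0^{W_{k-1}}a(s)\,ds=u_{k-1}$. For $t>W_{k-1}$, the vector $a(t)$ equals some $a_j$ with $j\ge k$ and is orthogonal to $\phi_i$. Hence $\langle\phi_i,h(t)\rangle=-\langle\phi_i,u_{k-1}\rangle/t$ for these $t$.

Each atom of type (ii) therefore contributes at least $\alpha^2/(2B^2)$ to (9). There are at most $Q$ of these as well. ∎

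## Appendix III: Proof of Theorem 1

Theorem 2 gives $\sqrt n\,\mathcal E\le1$. With $s=(1-\alpha)n>0$, Theorem 4 gives $\sqrt n\,\mathcal E\le19/s$. The upper bound follows from $\min(1,19/s)\le20/(1+s)$.

For the lower bound we use a chain that reveals one coordinate at a time, as in lower bounds for first order methods [21]. We mask each link by atoms with geometrically decreasing correlations.

*Parameters.* Let $m=\min\{n+1,\lfloor1/(1-\alpha)\rfloor\}$, with $m=n+1$ if $\alpha=1$. Let $q=\lfloor n/m\rfloor+1$. Then
$$n<qm\le2n,\qquad q\le1+2(1-\alpha)n .$$
For $\alpha<1$ we have $m-1\le\alpha/(1-\alpha)$ and $\ln(1/\alpha)\le(1-\alpha)/\alpha$. So in all cases $\alpha^{m-1}\ge\exp(-1)>1/3$. Choose $\gamma\in(0,\alpha)$ with $\gamma^{m-1}\ge1/3$, and put $c_j=\gamma^{j-1}/\sqrt2$.

*Dictionary.* Take orthonormal vectors $b_1,\dots,b_q$ and $f_{k,j}$, and put $b_{q+1}=0$. The atoms form $qm$ groups $(k,j)$, with $1\le k\le q$ and $1\le j\le m$, ordered lexicographically.

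- For $j<m$, group $(k,j)$ is the single atom $c_jb_k-\sqrt{1-c_j^2}\,f_{k,j}$.
- Group $(k,m)$ consists of the twins of $c_m(b_k-b_{k+1})$, formed with $f_{k,m}$.

Let $x=b_1$. Summing the twins over $k$ gives $x=\Phi y$ with $\|y\|_1=q/c_m$. The vector
$$w=\sum_{k=1}^qb_k+\sum_{k=1}^q\sum_{j<m}\frac{c_j}{\sqrt{1-c_j^2}}\,f_{k,j}$$
is orthogonal to every group except the last. It satisfies $\langle w,x\rangle=1$ and $\|w\|^2\le qm$.

*Selection.* We claim that, for any update and $t\le n$, the set $\Gamma^{[t]}$ lies within the first $t$ groups. Assume this for some $t<n$, and let $(k,j)$ be group $t+1$.

The residual $r^{[t]}$ lies in the range of $\Phi$ and satisfies $\langle w,r^{[t]}\rangle=1$. Hence $g=\Phi^Tr^{[t]}\ne0$. Also, $r^{[t]}$ involves only $b_1,\dots,b_k$ and the vectors $f$ of the first $t$ groups. For $j'\ge j$, the atoms of group $(k,j')$ therefore have correlation $c_{j'}\langle b_k,r^{[t]}\rangle$. Groups with first index greater than $k$ have correlation zero.

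Every atom beyond group $t+1$ thus has $|g_i|\le\gamma\|g\|_\infty<\alpha\|g\|_\infty$ and is not selected. This proves the claim.

Since $n<qm$, the last group is unselected after $n$ iterations. So $\langle w,p^{[n]}\rangle=1$ and $\rho_n\ge(qm)^{-1/2}$. Consequently
$$\frac{\rho_n}{\|y\|_1}\ge\frac{c_m}{q\sqrt{2n}}\ge\frac1{6q\sqrt n}\ge\frac1{12\sqrt n\,(1+(1-\alpha)n)} .\qquad∎$$

## Appendix IV: Proof of Theorem 6

Let
$$J(d)=\tfrac12\|d\|^2+\tfrac1{2\nu}\|d\|_1^2,\qquad H(g)=\max_d\,\{\langle g,d\rangle-J(d)\}.$$
By (4), $d=S(g)$ satisfies the optimality condition $g-d\in\nu^{-1}\|d\|_1\,\partial\|d\|_1$. As $J$ is 1-strongly convex, its conjugate $H$ is convex with 1-Lipschitz gradient $S$. Hence
$$F(u)=H(\Phi^Tu)-\langle x,u\rangle$$
is convex with $L$-Lipschitz gradient. It has $F(0)=0$ and $\nabla F(0)=-x$.

We show that $V_k=A_kF(u_k)+\frac12\|z_k\|^2$ is never positive. Smoothness gives $F(u_0)\le-3\|x\|^2/(8L)$, so $V_0\le0$.

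For $k\ge1$, put $\omega=A_k\tau_k=A_k-A_{k-1}$ and $\xi=-\nabla F(v_k)=x-\Phi S(\Phi^Tv_k)$. Then
$$z_k=z_{k-1}+\omega\xi,\qquad u_k=v_k+\tau_k\omega\xi .$$
Since $LA_k\tau_k^2\le1$, smoothness gives $A_kF(u_k)\le A_kF(v_k)-\frac12\omega^2\|\xi\|^2$. Therefore
$$V_k\le A_kF(v_k)+\omega\langle\xi,z_{k-1}\rangle+\tfrac12\|z_{k-1}\|^2 .$$
Convexity gives
$$F(v_k)\le F(u_{k-1})+\langle\xi,u_{k-1}-v_k\rangle,\qquad F(v_k)\le-\langle\xi,v_k\rangle .$$
Add these with weights $A_{k-1}$ and $\omega$, and use $A_kv_k=A_{k-1}u_{k-1}+\omega z_{k-1}$. The result is
$$A_kF(v_k)\le A_{k-1}F(u_{k-1})-\omega\langle\xi,z_{k-1}\rangle,$$
so $V_k\le V_{k-1}\le0$.

The definition of $H$ gives $-F(u)\le J(y)+\langle e,u\rangle$. Moreover $2J(y)\le Y^2$, where $Y=\|y\|_1/\sqrt{1-\alpha}$. Let $Z=\max_{k\le n}\|z_k\|$. Each $u_k$ is a convex combination of $z_0,\dots,z_k$. At the index attaining $Z$, the inequality $V_k\le0$ therefore yields
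$$Z^2\le A_n\bigl(Y^2+2\|e\|Z\bigr).$$
Thus $Z\le2A_n\|e\|+\sqrt{A_n}\,Y$. The theorem follows from $\|x-\Phi\bar y_n\|\le Z/A_n$ and $A_n\ge(n+1)^2/(4L)$. ∎

## Appendix V: Proof of Theorem 7

Suppose that $\Gamma^{[k-1]}\subseteq G$. Then $v_k$ lies in the range of $\Phi_G$, and it is non-zero because $\langle x,v_k\rangle>0$. As in [19], for $i\notin G$,
$$|\langle\phi_i,v_k\rangle|=|\langle\Phi_G^\dagger\phi_i,\Phi_G^Tv_k\rangle|<\alpha\|\Phi^Tv_k\|_\infty .$$
By induction, only indices in $G$ are selected.

Consider a start after $k_0\ge0$ iterations with $\rho_{k_0}>0$. Let $y'$ be $y$ with its entries on $\Gamma^{[k_0]}$ set to zero, so that $y'\neq0$. The coefficients of $p^{[k_0]}$ with respect to $\Phi_G$ agree with $y$ outside $\Gamma^{[k_0]}$. Hence
$$\sqrt\mu\,y_{\min}\le\sqrt\mu\,\|y'\|\le\rho_{k_0}.\tag{10}$$
For $k\ge k_0$ with $\rho_k>0$, Lemma 1(b) gives $\langle\Phi y',a_k\rangle=\langle x,a_k\rangle=1$. So (6) holds for these vectors with
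$$B=\|y'\|_1\le\sqrt{K/\mu}\,\rho_{k_0},$$
and in particular $\rho_{k_0}\le B$.

The proof of Theorem 4 now applies with the indices shifted by $k_0$. It shows that the error halves within
$$\Bigl\lceil38^{2/3}\bigl(K/(\mu(1-\alpha)^2)\bigr)^{1/3}\Bigr\rceil\le13\bigl(K/(\mu(1-\alpha)^2)\bigr)^{1/3}$$
iterations, where we used $\mu\le1$. By (10), there are at most $1+\log_2(\|x\|/(\sqrt\mu\,y_{\min}))$ starts. Once the error is zero, the least squares fit equals $y$, since $\Phi_G$ has independent columns.

For the example, let $\beta=1-\alpha/2$ and $x=b_1+\dots+b_K$. Take
$$\phi_1=b_1,\qquad\phi_k=\frac{b_k-\beta b_{k-1}}{\sqrt{1+\beta^2}}\quad(2\le k\le K),$$
together with any further atoms orthogonal to these. Then (5) holds with $G=\{1,\dots,K\}$.

In the basis $b_k$ we have $\Phi_G=(I-\beta U)\Delta$, where $U$ is a shift matrix and $\Delta$ is diagonal with entries in $[1/\sqrt2,1]$. Hence $\mu\ge(1-\beta)^2/2=\alpha^2/8$. Expanding $(I-\beta U)^{-1}$ in powers of $U$ shows that every entry of $y_G$ is at least $1$.

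Once SWOMP has selected $\phi_1,\dots,\phi_k$, its residual is $b_{k+1}+\dots+b_K$. The correlation of $\phi_{k+1}$ is at least $(1+\beta^2)^{-1/2}$. That of every later atom is at most $(\alpha/2)(1+\beta^2)^{-1/2}$. Exactly one atom is therefore added in each iteration, and $K$ iterations are needed. ∎
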